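\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Confidence Intervals for Semi-Functional Partially Linear Time Series with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study confidence intervals for the linear coefficient of a semi-functional partially linear model in which the curves may react in any way to earlier errors. The errors are martingale differences with bounded conditional moments, and no bound on mixing is imposed. The curves lie in a known regular set of finite, possibly fractional, dimension $D$, and the two unknown regression functions have H\"older exponents $\alpha$ and $\alpha'$. Without feedback, root-$n$ estimation is known to be possible once $\alpha+\alpha'\ge D/2$. We show that under feedback the maximum takes the place of the sum. If $\max(\alpha,\alpha')<D/2$, the shortest uniformly valid intervals have length of exact order $n^{-(\alpha+\alpha')/(D+2\min(\alpha,\alpha'))}$. If $\max(\alpha,\alpha')>D/2$, a recursive bias correction gives a root-$n$ estimator, and the associated empirical likelihood ratio obeys Wilks's theorem whenever the average conditional variance of the score has a positive constant limit. At $\max(\alpha,\alpha')=D/2$ our bounds differ by a factor $\log n$.

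\noindent\textbf{Keywords:} Empirical likelihood; Feedback; Functional time series; Minimax rate; Partially linear model; Wilks's theorem.

\section{Introduction}
Many functional datasets are collected over time, with a scalar response explained by the most recent curve together with ordinary covariates. The semi-functional partially linear model of \cite{perez06,perez08} was designed for such data. It treats the curve nonparametrically, in the manner of \cite{ferraty06}, and summarizes the effect of a scalar covariate by a coefficient $\beta$. Much of its appeal is that $\beta$ is expected to be estimable at the parametric rate.

\cite{lian09} developed empirical likelihood intervals for the nonparametric part of this model with strongly mixing data. He takes root-$n$ consistency for $\beta$ as a hypothesis, carried over from the independent case, and suggests that confidence regions for $\beta$ should present little difficulty. His El Ni\~no example, however, has a feature that independent data lack. The response is a monthly temperature, and it becomes part of the next covariate curve. Errors therefore feed back into the design. We ask what such feedback costs when, as in the literature on ergodic functional data \citep{laib10}, the errors are martingale differences and no mixing rate is known.

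For independent data the role of smoothness is well understood. Let $\alpha$ be the H\"older exponent of the nonparametric part, $\alpha'$ that of the regression of the scalar covariate on the curve, and $D$ the dimension. Following \cite{robinson88}, \cite{donald94} showed that the two approximation errors multiply, so that $\alpha+\alpha'\ge D/2$ suffices for root-$n$ estimation. The same threshold is necessary for the closely related expected conditional covariance \citep{robins09}. Neither exponent has to exceed $D/2$, the classical condition for a H\"older ball to be a Donsker class. Avoiding that condition is a main purpose of cross-fitting \citep{chernozhukov18,newey18}. Slower rates are known for particular estimators \citep{mcgrath22} and for models that discard smoothness altogether \citep{bala23,hu26}.

Feedback is also known to bias least squares when there are many controls \citep{nickell81,mikusheva25}, and to widen the confidence bounds of linear and kernel regression \citep{lattimore23}. \cite{lin23} obtain semiparametric inference from adaptively collected data when the assignment probabilities are known. To our knowledge, it has not been determined whether feedback changes the minimax rate for $\beta$ over smoothness classes.

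We show that it does, and we find the new rate. Suppose that the curves lie in a regular set of finite dimension $D$ and that the errors satisfy conditional moment bounds. When both exponents are below $D/2$, the optimal length of a uniformly valid interval is of order
\[n^{-(\alpha+\alpha')/(D+2\min(\alpha,\alpha'))},\]
which is polynomially larger than $n^{-1/2}$. No sample splitting or higher order correction can improve on it. When either exponent exceeds $D/2$, root-$n$ inference is possible for every mechanism generating the curves, however small the other exponent is. Thus, apart from the boundary case, feedback makes the Donsker condition on one of the two classes necessary and sufficient.

The lower bound is the main part of the work. It borrows posterior matching from the theory of communication with feedback \citep{shayevitz11}, in order to build a slowly moving confounder whose current value the past responses never reveal. We then hide this confounder inside fixed H\"older functions, by steering the curves through a randomly labelled tree. The threshold $D/2$ comes from the local time of a random walk.

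Section 2 states the results and constructs the intervals. Section 3 gives examples, and Section 4 discusses the scope of the results. The formal conditions and all proofs are in the Appendix.

\section{Inference for the linear coefficient under feedback}
\subsection{Semi-functional partially linear model}
We observe $(X_t,Z_t,Y_t)$, $t=1,\dots,n$, with $Z_t$ and $Y_t$ real and
\[Y_t=\beta_0Z_t+r(X_t)+\epsilon_t,\qquad Z_t=g(X_t)+\eta_t.\]
Let $\F_t$ be generated by $X_t$ and the whole series before time $t$. We assume
\[E(\eta_t|\F_t)=0,\qquad E(\epsilon_t|\F_t,Z_t)=0.\]
Both errors have bounded conditional sixth moments, and the conditional variance of $\eta_t$ is bounded away from zero. The law of $X_t$ given the past is unrestricted. The functions $r$ and $g$ lie in H\"older balls with known exponents $\alpha$ and $\alpha'$, and we write
\[a=\max(\alpha,\alpha'),\qquad a_0=\min(\alpha,\alpha').\]

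The curves take values in a known set $S$ with a semi-metric $d$, of one of two kinds. In the first, $S$ is compact and supports a measure whose small ball probabilities are uniformly of order $h^D$, and $a\le1$. This is the fractal case of functional data analysis. The measure only describes $S$ and need not be the law of $X_t$. In the second, $d$ compares $D$ bounded scores, so that $S$ is identified with $[0,1]^D$, and any positive exponents are allowed.

Let $\PP$ be the class of all laws satisfying these assumptions, which are conditions (c1)--(c3) of the Appendix. Let $\PP_s\subset\PP$ consist of the stationary series that are strongly mixing at some geometric rate. The rate may differ from one series to another.

\subsection{Length of the shortest intervals}
Fix $\gamma\in(0,1/2)$. Define
\[\ell_n=\inf_I\ \sup_{P\in\PP}E_P|I|,\]
where the infimum is over intervals with $P(\beta_0\in I)\ge1-\gamma$ for every $P\in\PP$. Put
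\[\delta_n=n^{-1/2}+n^{-(\alpha+\alpha')/(D+2a_0)}.\]
The second term dominates precisely when $a<D/2$.

\begin{theorem}\label{th:1}
Under (c1)--(c3) there are constants $c,C>0$ such that, for all large $n$,
\[c\delta_n\le\ell_n\le C\delta_n\qquad\mbox{if }a\ne D/2,\]
and $cn^{-1/2}\le\ell_n\le Cn^{-1/2}\log n$ if $a=D/2$. The same bounds hold when $\PP$ is replaced by $\PP_s$.
\end{theorem}

For comparison, we recall the argument of \cite{donald94}. Suppose there is no feedback, in the sense that given all the curves the error pairs are independent and satisfy the moment conditions. Let $Q$ project off a space of piecewise constants (piecewise polynomials on the cube) whose dimension is of order $n$ and at most $n/2$. Then $Z^TQZ$ is of order $n$, and
\[Z^TQ(Y-\beta_0Z)=g^TQr+O_p(\sqrt n),\qquad |g^TQr|\le Cn^{1-(\alpha+\alpha')/D}.\]
Least squares therefore has error $O_p(n^{-1/2}+n^{-(\alpha+\alpha')/D})$. Whenever $a<D/2$, this is smaller than $\delta_n$ by a power of $n$. The loss in Theorem \ref{th:1} is thus due to feedback, and not to an irregular distribution of the curves. It arises as follows.

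\begin{theorem}\label{th:2}
Assume (c1) with $a<D/2$, and let $\kappa>0$. There is $c>0$ such that for all large $n$ one can find

(a) a law $P_1\in\PP_s$ with $r=g=0$ and $\beta_0\ge c\delta_n$, and

(b) a mixture $P_0$ of laws in $\PP_s$, each with $\beta_0=0$,

\noindent under which the distributions of the $n$ observations are within $\kappa$ in total variation. In all these laws $Z_t$ and $Y_t$ take the values $\pm1$.
\end{theorem}

\subsection{Recursive bias correction}\label{sec:bias}
Let $v_t$ be $\F_t$-measurable vectors in a Hilbert space, with $\|v_t\|\le1$. For a series $V_t$, define its residuals recursively by
\begin{equation}\label{eq:filter}
(LV)_t=V_t-\sum_{s=1}^{t-1}\ip{v_s}{v_t}(LV)_s.
\end{equation}
This linear filter subtracts a kernel-weighted sum of earlier residuals. It is the least mean squares recursion analysed by \cite{cesa96}. Besides predicting $V_t$, it keeps $\sum_t(LV)_tv_t$ small on every design, so its residuals are nearly orthogonal to smooth functions of the curve. Related sequential balancing is used in defensive forecasting \citep{vovk05} and in the decorrelation method of \cite{deshpande18}.

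Our vectors are built from maps $\Phi_j$, $j\ge0$, defined in the Appendix. The vector $\Phi_j(x)$ records the cell of size $2^{-j}$ containing $x$, together with local monomials on the cube, and $\|\Phi_j(x)\|\le1$. Let $a_1=a_0$ if $a<D/2$, and $a_1=\min(a_0,D/4)$ otherwise. Choose $h=2^{-J}\asymp n^{-1/(D+2a_1)}$. Fix $0<\nu<D/2-a_1$, with $\nu<|D/2-a|$ as well if $a\ne D/2$. Set
\[\Phi^0=(c\,2^{-\nu(J-j)}\Phi_j)_{0\le j\le J},\]
where here and below $c$ is a fixed constant making the norm at most one. We use two filters $L_1$ and $L_2$.
\begin{itemize}
\item If $a<D/2$, then $L_1$ is the identity and $L_2$ has $v_t=h^{a_1}\Phi^0(X_t)$.
\item If $a=D/2$, let $J'=\lceil(2/D)\log_2n\rceil$ and $\Phi^1=(J'+1)^{-1/2}(\Phi_j)_{0\le j\le J'}$. Then $L_1$ is the identity and $L_2$ has $v_t=h^{a_1}(\Phi^0(X_t),\Phi^1(X_t))/\sqrt2$.
\item If $a>D/2$, let $\Phi^1=(c\,2^{-\nu j}\Phi_j)_{j\ge0}$. The filter $L_1$ has $v_t=(\log n/n)^{1/2}\Phi^1(X_t)$. Let $\Psi_t$ be the result of applying $L_1$ to the vector series $\Phi^1(X_t)$. Then $L_2$ has $v_t=(h^{a_1}\Phi^0(X_t),\Psi_t/\log n)/\sqrt2$.
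\end{itemize}
We apply $L_1$ to the series with the smoother mean and $L_2$ to the other:
\[m_t(\beta)=\begin{cases}(L_2Z)_t\,(L_1(Y-\beta Z))_t,&\alpha\ge\alpha',\\ (L_1Z)_t\,(L_2(Y-\beta Z))_t,&\alpha<\alpha'.\end{cases}\]
The estimator $\hat\beta$ solves the linear equation $\sum_tm_t(\beta)=0$.

\subsection{Empirical likelihood inferences}
Following \cite{owen01}, define
\[lr_n(\beta)=-2\log\max\Big\{\prod_{t=1}^n(np_t):\ p_t\ge0,\ \sum_{t=1}^np_t=1,\ \sum_{t=1}^np_tm_t(\beta)=0\Big\}.\]

\begin{theorem}\label{th:3}
Assume (c1)--(c3).

(a) Uniformly over $\PP$, $\hat\beta-\beta_0$ is $O_p(\delta_n)$ if $a\ne D/2$, and $O_p(n^{-1/2}\log n)$ if $a=D/2$.

(b) If $a>D/2$, then uniformly over $\PP$,
\[\hat\beta-\beta_0=\frac{\sum_t\eta_t\epsilon_t}{\sum_t\eta_t^2}+o_p(n^{-1/2}).\]

(c) Let $a>D/2$, and consider any sequence of laws in $\PP$ along which $n^{-1}\sum_tE(\eta_t^2\epsilon_t^2|\F_t)$ tends in probability to a constant $\omega^2>0$. Then $lr_n(\beta_0)\to\chi^2_1$ in distribution. Moreover, for each fixed $u$,
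\[lr_n(\hat\beta+u/\sqrt n)=u^2\Big(n^{-1}\sum_t\eta_t^2\Big)^2\Big/\omega^2+o_p(1).\]
\end{theorem}

The leading term in (b) is the error of the infeasible estimator that regresses $Y_t-E(Y_t|\F_t)$ on $\eta_t$. The variance condition in (c) holds for every stationary ergodic series in $\PP$ with $E\eta_t^2\epsilon_t^2>0$. It also holds for arbitrary curves when $E(\eta_t^2|\F_t)$ and $E(\epsilon_t^2|\F_t,Z_t)$ are positive constants. In these cases the values of $\beta$ for which $lr_n(\beta)$ is below the $1-\gamma$ quantile of $\chi_1^2$ form a confidence set of asymptotic level $1-\gamma$.

\section{Examples}
Consider a semi-metric on four principal component scores, as used by \cite{lian09} for the El Ni\~no series, with a fixed basis and bounded scores. If $r$ and $g$ are Lipschitz, then $\beta_0$ can be estimated at rate $n^{-1/2}$ without feedback. With feedback, the best uniform rate is $n^{-1/3}$.

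Table \ref{tab:1} gives further cases. Its last three rows show that the division of smoothness between the two functions matters. Exponents $(4,1)$ give a faster rate than $(3,3)$ although their sum is smaller, and $(5.5,0.5)$ restores the parametric rate.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
$D$&$\alpha$&$\alpha'$&Without feedback&With feedback\\\hline
3&1&1&$n^{-1/2}$&$n^{-2/5}$\\
4&1&1&$n^{-1/2}$&$n^{-1/3}$\\
10&3&3&$n^{-1/2}$&$n^{-3/8}$\\
10&4&1&$n^{-1/2}$&$n^{-5/12}$\\
10&5.5&0.5&$n^{-1/2}$&$n^{-1/2}$
\end{tabular}
\caption{\label{tab:1}Order of the optimal interval length for $S=[0,1]^D$.}
\end{table}

In all cases the bound in Theorem \ref{th:3}(a) is of smaller order than $n^{-\alpha/(2\alpha+D)}$, the usual rate for estimating $r$. The error of $\hat\beta$ thus remains negligible on the scale of the nonparametric part, even when uniform root-$n$ consistency is impossible.

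\section{Conclusions}
On regular sets of finite dimension, and with martingale difference errors, unrestricted feedback replaces the condition on $\alpha+\alpha'$ by a condition on $\max(\alpha,\alpha')$. Below the threshold we have found the exact order of the shortest intervals. Above it, a recursive correction gives root-$n$ inference without any model for the curves. At the threshold itself a logarithmic gap remains.

The lower bound concerns uniform validity. Its series depend on $n$, and although each mixes geometrically, their mixing times grow with $n$. Under a fixed geometric bound on the absolute regularity coefficients, thinning the sample restores the rates for independent data up to logarithms. The least favorable curves also depend on $r$ and $g$. This is allowed in an observational time series, but not in an experiment run by a known rule. The optimal lengths under intermediate mixing bounds, and under known design rules, are not determined here.

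\section*{Appendix: Proofs}
The conditions are as follows.
\begin{itemize}
\item[(c1)] After identifying curves at distance zero, one of the following holds.

(M) $(S,d)$ is a compact metric space carrying a Borel probability measure $\mu$ with $ch^D\le\mu(B(x,h))\le Ch^D$ for all $x\in S$ and $0<h\le1$, where $D>0$. Also $\alpha,\alpha'\in(0,1]$.

(E) $S=[0,1]^D$ with the Euclidean distance, and $\alpha,\alpha'>0$.
\item[(c2)] $\|r\|_\alpha\le1$ and $\|g\|_{\alpha'}\le1$.
\item[(c3)] $E(\eta_t|\F_t)=0$, $E(\epsilon_t|\F_t,Z_t)=0$ and $E(\eta_t^2|\F_t)\ge c_0$. Both $E(\eta_t^6|\F_t)$ and $E(\epsilon_t^6|\F_t)$ are at most $C_0$. Here $0<c_0\le1/2$ and $C_0\ge64$ are fixed.
\end{itemize}
For $s\le1$, $\|f\|_s$ is the larger of $\sup|f|$ and the $s$-H\"older constant of $f$. For $s>1$ in case (E), it is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constants of those of top order. Lebesgue measure gives the ball estimates in case (E) too. The numerical restrictions in (c3) serve only to admit binary responses. Constants $c,C$ never depend on $n$ or on the law.\\

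\noindent\textit{Proof of Theorem \ref{th:1}.}
We deduce the result from Theorems \ref{th:2} and \ref{th:3}. For the upper bounds, center an interval at $\hat\beta$ and take its radius to be a large multiple of the rate in Theorem \ref{th:3}(a).

If $a<D/2$, apply Theorem \ref{th:2} with $\kappa<1-2\gamma$. A valid interval contains $0$ with $P_0$-probability at least $1-\gamma$. Under $P_1$ it therefore contains both $0$ and the true coefficient with probability at least $1-2\gamma-\kappa$, so its expected length is at least $c\delta_n$. If $a\ge D/2$, take constant curves and independent pairs with probabilities $(1+\beta_0zy)/4$ on $\{-1,1\}^2$. The same argument applies to $\beta_0=0$ and $\beta_0=c/\sqrt n$ with $c$ small.\\

\noindent\textit{Proof of Theorem \ref{th:2}.}
Since $a<D/2$, we can fix $\vartheta$ with $2/D<\vartheta<1/a$. For a small $h>0$ put
\[b_g=c_1h^{\alpha'},\quad b_r=c_1h^\alpha,\quad b=\max(b_g,b_r)=c_1h^{a_0},\quad \delta=b_gb_r/3,\]
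\[s_j=2^{-j^2},\qquad q_j=s_j/s_{j+1}=2^{2j+1}\qquad(j\ge j_0).\]
We choose $j_0$ large, then $c_1$ small, and finally $h=h_n\to0$, with $b$ a power of $1/2$.

Step 1. We construct a confounder whose current value is independent of the past responses.

Let $U_t$ be uniform on $(0,1)$. Given $U_t$ and the past, draw $Z_t,Y_t\in\{-1,1\}$ independently, with means $b_g(2U_t-1)$ and $b_r(2U_t-1)$. Then
\begin{equation}\label{eq:marg}
P(Z_t=z,Y_t=y)=(1+\delta zy)/4.
\end{equation}
Integrating the posterior density shows that the distribution function of $U_t$ given $(Z_t,Y_t)=(z,y)$ is
\[H_{zy}(u)=u-u(1-u)\Delta,\qquad \Delta=\frac{b_gz+b_ry+2\delta zy(2u-1)}{1+\delta zy}.\]
Set $U_{t+1}=H_{Z_tY_t}(U_t)$, which is the posterior matching update. By induction, $U_t$ is uniform and independent of all earlier pairs $(Z_s,Y_s)$. Hence the pairs are i.i.d.\ with law (\ref{eq:marg}). This remains true if $U_t$ is replaced by a fresh uniform variable at times determined by the earlier pairs.

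Let $W_t=\log\{U_t/(1-U_t)\}$, so that $2U_t-1=\tanh(W_t/2)$, and let
\[G_t=-\sum_{s<t}(b_gZ_s+b_rY_s).\]
Since $H_{zy}(u)=u\{1-(1-u)\Delta\}$ and $1-H_{zy}(u)=(1-u)(1+u\Delta)$, an update changes $W_t$ by $-\Delta+O(\Delta^2)$. Thus, whatever the value of $U_t$,
\begin{equation}\label{eq:drift}
|(W_{t+1}-W_t)-(G_{t+1}-G_t)|\le Cb^2.
\end{equation}
The walk $G_t$ is observable. Its steps have mean zero, are bounded by $2b$, and have variance at least $b^2$.

Step 2. We divide time into episodes, using only the walk $G_t$.

Let $k_j=\max(1,s_j^2/b^2)$, so that $k_{j+1}$ divides $k_j$. An episode starts with a fresh $U_t$ and is planned to last $k=k_{j_0}$ steps. It is cut into nested blocks, those of level $j$ having length $k_j$. The \emph{checkpoints} of a level $j$ block are the starting times of its level $j+1$ sub-blocks. There are at most $q_j^2$ of them.

Write $t_j$ for the start of the level $j$ block containing $t$. An \emph{alarm} occurs at $t$ if, for some $j$ with $k_j>1$, either

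(i) $|G_t-G_{t_j}|>j^2s_j$, or

(ii) some interval of length $3s_{j+1}$ contains $G_{t'}$ for more than $j^3q_j$ checkpoints $t'\le t$ of that block.

\noindent At an alarm, time $t$ becomes the first step of a new episode. A new episode also begins once $k$ steps are complete. These decisions depend only on pairs observed before $t$, so Step 1 applies and the episode lengths are i.i.d. By Lemma \ref{lem:1} below, each length equals $k$ with probability at least $1/2$. By (\ref{eq:drift}), within an episode,
\begin{equation}\label{eq:close}
|(W_t-W_{t_j})-(G_t-G_{t_j})|\le Cs_j^2\le s_{j+1}
\end{equation}
for all $j\ge j_0$, provided $j_0$ is large. (The left side is zero if $k_j=1$.)

Step 3. We construct random functions $r$ and $g$ satisfying (c2).

Put $\rho_j=hs_j^\vartheta$ and $N_j=(4j^2q_j+1)j^3q_j$. By comparison of measures, a ball of radius $\rho\le1$ contains at least $c(\rho/\rho')^D$ points at mutual distances exceeding $\rho'$, for any $\rho'\le\rho$. Choose $M\ge ch^{-D}$ points at mutual distances exceeding $h\ge8\rho_{j_0}$. These are the roots of a forest, and have level $j_0$. Give each node $x$ of level $j$ exactly $N_j$ children in $B(x,\rho_j/4)$, at mutual distances exceeding $8\rho_{j+1}$. This is possible for large $j_0$, because
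\[N_j\le5j^5q_j^2,\qquad(\rho_j/\rho_{j+1})^D=q_j^{\vartheta D},\qquad\vartheta D>2.\]
All descendants of a level $j$ node lie within $\rho_j/2$ of it, and distinct level $j$ nodes are more than $8\rho_j$ apart. Every infinite path converges to a point of $S$.

For a node $x$ of level $j$, let $\psi_x=\psi(d(\cdot,x)/\rho_j)$, where $\psi$ is a fixed smooth function equal to one on $[0,1]$ and zero on $[2,\infty)$. At the limit of a path, $\psi_x$ equals one if $x$ is on the path and zero otherwise.

Label the roots with independent standard logistic variables. For a node of level $j$, form $N_j$ \emph{slots}, namely $j^3q_j$ numbered copies of each multiple of $s_{j+1}$ in $[-2j^2s_j,2j^2s_j]$. Match the slots to its children by a uniformly random bijection, independently for each node. Each child is labelled by the value of its slot. With $\lambda_x$ the label of $x$, define
\[F_0=\sum_{x\ {\rm not\ a\ root}}\lambda_x\psi_x,\qquad F=\sum_{x\ {\rm a\ root}}\psi_x\tanh\{(\lambda_x+F_0)/2\},\]
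and set $g=b_gF$ and $r=b_rF$.

Compute H\"older norms first in the rescaled distance $d/h$. Bumps of the same level have disjoint supports, so the norm of $F_0$ with exponent $a$ is at most
\[C\sum_{j\ge j_0}j^2s_js_{j+1}^{-\vartheta a}.\]
This is finite because $\vartheta a<1$. The function $\tanh$ and each of its derivatives are bounded. Hence $F$ has bounded norm with exponent $a$, and so also with exponent $a_0$, uniformly in the labels. In the original distance, $\|F\|_\alpha\le Ch^{-\alpha}$ and $\|F\|_{\alpha'}\le Ch^{-\alpha'}$. Thus (c2) holds for every labelling when $c_1$ is small.

Step 4. We choose the curves so that $F(X_t)=2U_t-1$ exactly.

Episode $i\le M$ uses the tree of the $i$th root, and the label of that root is its initial value of $W_t$. We assign a level $j$ node to each level $j$ block, starting with the root. Let $\Lambda_j$ be the sum of the labels on the path down to that node, including the root. At a checkpoint $t$ of the block, request the multiple of $s_{j+1}$ nearest to $W_t-\Lambda_j$. Assign to the new sub-block the child matched to the first unused slot with that value.

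We check that such a slot exists. Inductively $|W_{t_j}-\Lambda_j|\le s_j/2$. As no alarm has occurred, (i) and (\ref{eq:close}) show that the requested value is at most
\[s_j/2+j^2s_j+3s_{j+1}/2\le2j^2s_j\]
in absolute value. At checkpoints requesting the same value, $W_t$ lies in an interval of length $s_{j+1}$. By (\ref{eq:close}), $G_t$ then lies in an interval of length $3s_{j+1}$. By (ii) there are at most $j^3q_j$ such requests. If $k_j=1$ there is only one request. So a slot is always available.

Each time $t$ now has an infinite path. Let $X_t$ be its limit. For large $j$ we have $t_j=t$, so $\Lambda_j\to W_t$ and
\[F(X_t)=\tanh(W_t/2)=2U_t-1.\]
For a fixed choice of root labels and bijections, $X_t$ is determined by earlier responses. Given the past, $Z_t$ and $Y_t$ are independent with means $g(X_t)$ and $r(X_t)$. The model therefore holds with $\beta_0=0$, and (c3) is satisfied.

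Step 5. We compare with a series having $\beta_0=\delta$.

Average the preceding construction over the root labels and bijections. The pairs $(Z_t,Y_t)$ have the law found in Step 1. These pairs, the states $W_t$ and the requested slots are independent of the bijections. Each node is assigned to at most one block, and different checkpoints of that block request different slots. Consequently, given all the pairs and states, the children visited at each node form a uniform sample without replacement, independently across nodes.

Now define a second series. Draw i.i.d.\ pairs from (\ref{eq:marg}), form the same episodes and blocks, and at each checkpoint choose an unused child uniformly at random. Let $X_t$ again be the limit of the path. This series satisfies (c3) with $r=g=0$ and $\beta_0=\delta$. By the previous paragraph, its first $M$ episodes have exactly the same observable law as the averaged construction.

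It remains to make both series stationary. Let $T=Kn$, where $K>2/\kappa$ is an integer. Take an independent stationary renewal process whose gaps are uniform on $\{T,T+1\}$. At each renewal, restart from the first root, keeping the same labels and bijections. If all $M$ episodes end before the next renewal, hold $X_t$ at a fixed point and continue drawing responses from the respective model. For fixed labels and bijections the cycles are independent given the renewal times. The age of the renewal process is a finite irreducible aperiodic Markov chain. Each series thus belongs to $\PP_s$. Let $P_0$ be the mixture of the first kind of series, and $P_1$ the law of the second.

Since $Mk\ge ch^{-D-2a_0}$, we can choose $h\asymp n^{-1/(D+2a_0)}$ with $Mk\ge4(T+1)$. The times $1,\dots,n$ lie in one cycle except with probability at most $1/K$. The $M$ episodes fill that cycle unless fewer than $M/4$ of them have length $k$, an event whose probability tends to zero. The total variation distance is therefore at most $1/K+o(1)\le\kappa$. Finally, $\delta\asymp h^{\alpha+\alpha'}\asymp\delta_n$.

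\begin{lemma}\label{lem:1}
If $j_0$ is large enough, then for all small $b$ an episode has no alarm with probability at least $1/2$.
\end{lemma}
\textit{Proof of Lemma \ref{lem:1}.}
Run the walk for all $k$ steps, and fix a level $j$ block with $k_j>1$. As $b^2k_j=s_j^2$, Hoeffding's maximal inequality bounds the probability of (i) in this block by $2e^{-j^4/8}$.

By the Berry--Esseen theorem, the sum of $l$ steps lies in a given interval $I$ with probability at most $C(|I|/b+1)/\sqrt l$. Take $|I|=6s_{j+1}$ and $l=ik_{j+1}$. Both $s_{j+1}/b$ and $1$ are at most $\sqrt{k_{j+1}}$, so this probability is at most $C/\sqrt i$. From any starting point, the expected number of visits to $I$ over $q_j^2$ checkpoints is therefore at most $Cq_j$. Apply Markov's inequality and the strong Markov property after every $\lceil2Cq_j\rceil$ visits. The probability of more than $j^3q_j$ visits is then at most $Ce^{-cj^3}$.

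Every interval of length $3s_{j+1}$ meeting $[-j^2s_j,j^2s_j]$ is contained in one of $Cj^2q_j$ fixed intervals of length $6s_{j+1}$. An episode has at most $4^{j^2}$ blocks of level $j$. The probability of an alarm is thus at most
\[\sum_{j\ge j_0}4^{j^2}\big(2e^{-j^4/8}+Cj^2q_je^{-cj^3}\big),\]
where $c$ and $C$ are absolute. This is below $1/2$ for large $j_0$.\\

\noindent\textit{Proof of Theorem \ref{th:3}.}
All stochastic orders in Steps 1--4 are uniform over $\PP$.

Step 1. We define the maps $\Phi_j$ and record their approximation properties.

In case (M), take the Voronoi partition of a maximal $2^{-j}$-separated set. Let $f_j$ equal, on each cell, the value of $f$ at its center. By the ball estimates, the common refinement of the partitions of levels $j$ and $j-1$ has at most $C2^{jD}$ nonempty cells. Let $\Phi_j$ be the vector of their indicators, using only the level $0$ partition when $j=0$.

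In case (E), use dyadic cubes of side $2^{-j}$, and let $f_j$ consist of the Taylor polynomials of $f$ at their centers. The coordinates of $\Phi_j$ are the cube indicators multiplied by the monomials of degree less than $a$ in $2^j(x-\mbox{center})$, scaled by a constant so that $\|\Phi_j\|\le1$.

In both cases $\Phi_j$ has at most $C2^{jD}$ coordinates. If $\|f\|_s\le C$ with $s\le a$, and $f_{-1}=0$, then
\[\sup|f-f_j|\le C2^{-js},\qquad f_j-f_{j-1}=\ip{\theta_j}{\Phi_j},\qquad\|\theta_j\|\le C2^{j(D/2-s)}.\]
If also $s<D/2-\nu$, summing a geometric series gives a vector $\theta$ with
\begin{equation}\label{eq:approx}
\sup|f-\ip{\theta}{\Phi^0}|\le Ch^s,\qquad\|\theta\|\le Ch^{s-D/2}.
\end{equation}

At $\beta=\beta_0$, write $f(X_t)+\zeta_t$ for the series filtered by $L_2$, and $f^*(X_t)+\zeta_t^*$ for the one filtered by $L_1$. Then $\|f\|_{a_1}\le C$, $\|f^*\|_a\le1$ and $\zeta_t\zeta_t^*=\eta_t\epsilon_t$. The residuals of the first series are $w_t=\zeta_t+e_t$, with $e_t$ measurable with respect to $\F_t$. Apply Lemma \ref{lem:2} below, using (\ref{eq:approx}) with $s=a_1$ and rescaling $\theta$ to match $v_t$. The rescaled vector has squared norm at most $Ch^{-D}\le Cnh^{2a_1}$. For the vectors $v_t$ of $L_2$ we obtain
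\begin{equation}\label{eq:energy}
E\sum_te_t^2+E\Big\|\sum_tw_tv_t\Big\|^2\le Cnh^{2a_1}+CE\sum_t\|v_t\|^2.
\end{equation}

Step 2. We bound $\sum_tm_t(\beta_0)$ when $a\le D/2$.

Here the right side of (\ref{eq:energy}) is $O(nh^{2a_1})$. If $a<D/2$, this gives $\|\sum_tw_t\Phi^0(X_t)\|=O_p(\sqrt n)$. Write $f^*(X_t)=\ip{\theta^*}{\Phi^0(X_t)}+R_t$ by (\ref{eq:approx}) with $s=a$. Then
\[\sum_tm_t(\beta_0)=\sum_t(\eta_t\epsilon_t+e_t\zeta_t^*+\zeta_tR_t)+\Big\langle\theta^*,\sum_tw_t\Phi^0(X_t)\Big\rangle+\sum_te_tR_t.\]
The first sum is a martingale with variance $O(n)$. The second term is $O_p(h^{a-D/2}\sqrt n)=O_p(nh^{a+a_0})$. The third has the same bound by the Cauchy--Schwarz inequality. Hence $\sum_tm_t(\beta_0)=O_p(n\delta_n)$.

If $a=D/2$, use the same decomposition with $\Phi^1$ in place of $\Phi^0$. Now $\|\theta^*\|\le C\log n$ and $|R_t|\le C/n$, so the sum is $O_p(\sqrt n\log n)$.

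Step 3. We show that, when $a>D/2$,
\begin{equation}\label{eq:equiv}
\sum_t\{m_t(\beta_0)-\eta_t\epsilon_t\}=o_p(\sqrt n),\qquad\sum_t\{m_t(\beta_0)-\eta_t\epsilon_t\}^2=o_p(n).
\end{equation}

Since $\nu<a-D/2$, we have $f^*=\ip{\theta^*}{\Phi^1}$ with $\|\theta^*\|\le C$. By linearity, the $L_1$ residuals equal $\zeta_t^*+\ip{\theta^*}{\Psi_t}+\xi_t$, where $\xi_t=(L_1\zeta^*)_t-\zeta_t^*$ is $\F_t$-measurable. Lemma \ref{lem:2}, with zero mean and $\theta=0$, gives $E\sum_t\xi_t^2\le C\log n$. By Lemma \ref{lem:3}, the right side of (\ref{eq:energy}) is $o(n/\log^2n)$. Therefore
\[E\sum_te_t^2=o(n/\log^2n),\qquad E\Big\|\sum_tw_t\Psi_t\Big\|^2=o(n).\]
Now
\[m_t(\beta_0)-\eta_t\epsilon_t=e_t\zeta_t^*+\zeta_t\xi_t+e_t\xi_t+w_t\ip{\theta^*}{\Psi_t}.\]
The first two terms are martingale differences with total variance $o(n)$. For the third, $(\sum_t|e_t\xi_t|)^2\le\sum_te_t^2\sum_t\xi_t^2=o_p(n)$. The sum of the last term is $o_p(\sqrt n)$ by the bound above. By Lemma \ref{lem:3}, its expected sum of squares is at most $CE\sum_t(\|\Psi_t\|^2+e_t^2)=o(n)$. This proves (\ref{eq:equiv}).

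Step 4. We prove (a) and (b).

For either order of the exponents,
\[m_t(\beta)=m_t(\beta_0)-(\beta-\beta_0)A_t,\qquad A_t=(L_1Z)_t(L_2Z)_t.\]
Write $(L_iZ)_t=\eta_t+e_{it}$, where $e_{it}$ is $\F_t$-measurable. Since $\|g\|_{a_1}\le C$, the bound (\ref{eq:energy}) applies to $Z$ and gives $E\sum_te_{2t}^2=o(n)$. Also $E\sum_te_{1t}^2=O(n)$. This is clear if $L_1$ is the identity, and otherwise follows from Lemma \ref{lem:2} with $\theta=0$. Hence
\[\sum_tA_t=\sum_t\eta_t^2+o_p(n),\qquad\sum_t\eta_t^2\ge c_0n-O_p(\sqrt n).\]
As $\hat\beta-\beta_0=\sum_tm_t(\beta_0)/\sum_tA_t$, parts (a) and (b) follow from Steps 2 and 3.

Step 5. We prove (c).

The martingale differences $\eta_t\epsilon_t$ have bounded conditional third absolute moments. The martingale central limit theorem and law of large numbers \citep{hall80} give
\[n^{-1/2}\sum_t\eta_t\epsilon_t\to N(0,\omega^2)\mbox{ in distribution},\qquad n^{-1}\sum_t\eta_t^2\epsilon_t^2\to\omega^2\mbox{ in probability}.\]
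Also $\max_t|\eta_t\epsilon_t|=o_p(\sqrt n)$, and
\[\sum_tA_t^2\le\max_t(L_2Z)_t^2\,\sum_t(L_1Z)_t^2=o_p(n^2).\]
By (\ref{eq:equiv}), for any $\beta=\beta_0+O_p(n^{-1/2})$ we have $n^{-1}\sum_tm_t(\beta)^2\to\omega^2$ in probability, $\max_t|m_t(\beta)|=o_p(\sqrt n)$ and $\sum_tm_t(\beta)=O_p(\sqrt n)$. In dual form,
\[lr_n(\beta)=2\sup_\lambda\sum_t\log\{1+\lambda m_t(\beta)/\sqrt n\},\]
where $\lambda$ ranges over the values keeping all arguments positive. The sum is concave in $\lambda$. Uniformly on bounded sets it equals $\lambda n^{-1/2}\sum_tm_t(\beta)-\lambda^2\omega^2/2+o_p(1)$. It follows that
\[lr_n(\beta)=\Big\{\sum_tm_t(\beta)\Big\}^2\Big/(n\omega^2)+o_p(1).\]
Taking $\beta=\beta_0$ and $\beta=\hat\beta+u/\sqrt n$ gives the two assertions.

\begin{lemma}\label{lem:2}
Let $V_t=\mu_t+\zeta_t$, where $\mu_t$ is bounded and $\F_t$-measurable, and $\zeta_t$ is $\F_{t+1}$-measurable with $E(\zeta_t|\F_t)=0$ and $E(\zeta_t^2|\F_t)\le\sigma^2$. Let $w_t=(LV)_t$ as in (\ref{eq:filter}), and $e_t=w_t-\zeta_t$. For a fixed vector $\theta$, put
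\[\mathcal E=\|\theta\|^2+E\sum_t\big\{2(\mu_t-\ip{\theta}{v_t})^2+\sigma^2\|v_t\|^2\big\}.\]
Then $E\sum_te_t^2\le2\mathcal E$ and $E\|\sum_tw_tv_t\|^2\le4\mathcal E$. If $\sigma=0$, these bounds hold pathwise, without expectations.
\end{lemma}
\textit{Proof of Lemma \ref{lem:2}.}
This is the standard energy argument for the recursion. Let $\hat\theta_t=\sum_{s<t}w_sv_s$ and $R_t=\mu_t-\ip{\theta}{v_t}$. Then $e_t=\mu_t-\ip{\hat\theta_t}{v_t}$ is $\F_t$-measurable, and
\[\|\hat\theta_{t+1}-\theta\|^2-\|\hat\theta_t-\theta\|^2=2w_t(R_t-e_t)+w_t^2\|v_t\|^2.\]
The conditional expectation of the right side is at most
\[2e_tR_t-e_t^2+\sigma^2\|v_t\|^2\le-e_t^2/2+2R_t^2+\sigma^2\|v_t\|^2.\]
Summing gives $E\|\hat\theta_{n+1}-\theta\|^2+\frac12E\sum_te_t^2\le\mathcal E$, and both bounds follow. When $\sigma=0$, no expectation needs to be taken.

\begin{lemma}\label{lem:3}
If $a>D/2$, then $\|\Psi_t\|\le1$, and $\sum_t\|\Psi_t\|^2=o(n)$ uniformly over all sequences of curves.
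\end{lemma}
\textit{Proof of Lemma \ref{lem:3}.}
For a unit vector $u$, the numbers $\ip{u}{\Psi_t}$ are the $L_1$ residuals of the noiseless series $\ip{u}{\Phi^1(X_t)}$. This series equals $\ip{\theta}{v_t}$ with $\theta=(n/\log n)^{1/2}u$. In the notation of the last proof, $\hat\theta_{t+1}-\theta=(I-v_t\otimes v_t)(\hat\theta_t-\theta)$, so $\|\hat\theta_t-\theta\|\le\|\theta\|$. Hence $|\ip{u}{\Psi_t}|=|\ip{\theta-\hat\theta_t}{v_t}|\le1$.

Applying Lemma \ref{lem:2} with this $\theta$, and again with $\theta=0$, gives
\[\sum_t\ip{u}{\Psi_t}^2\le\min\Big\{\frac{2n}{\log n},\ 4\sum_t\ip{u}{\Phi^1(X_t)}^2\Big\}.\]
Sum over the coordinate vectors $u$. Use the first bound for coordinates of level at most $l$, and the second for the others. Then
\[n^{-1}\sum_t\|\Psi_t\|^2\le C2^{lD}/\log n+C2^{-2\nu l}.\]
Let $n\to\infty$ and then $l\to\infty$.

\end{document}
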